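\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate,cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\def\tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}

\title{\LARGE \bf A Short Proof of the Popov Stability Condition for Linear
Quantum Systems with Quadratic Hamiltonian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the Popov criterion of James, Petersen and
Ugrinovskii for linear quantum systems whose Hamiltonian has a constant,
sector bounded, quadratic perturbation. The criterion guarantees robust mean
square stability when the nominal drift matrix is Hurwitz and a strict
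frequency domain inequality holds. The maximum principle, applied to one
scalar rational function, shows that the perturbed drift matrix is Hurwitz.
The mean square bound is then read off from a formula for the second moments.
The proof needs no Lyapunov operator, no operator dissipation inequality and
no positive real lemma.
\end{abstract}

\section{Introduction} \label{sec:intro}
This paper is concerned with the main result of James, Petersen and
Ugrinovskii \cite[Theorem 2]{JPU}, a Popov counterpart of the quantum small
gain theorem of \cite{PUJ}. That result applies to a linear open quantum
system with a Hurwitz nominal drift matrix. The Hamiltonian is perturbed by a
quadratic form whose constant matrix $\Delta$ is unknown and satisfies
$0\le\Delta\le\frac{4}{\gamma}I$. The result states that a strict frequency
domain inequality of Popov type implies robust mean square stability. Our
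contribution is a simpler proof under the same hypotheses. Like the original
proof, it gives stability constants which do not depend on $\Delta$.

The proof in \cite{JPU} follows the Lyapunov route to the classical Popov
criterion; e.g., see \cite{KHA}. The strict positive real lemma supplies a
solution of a linear matrix inequality, and this solution defines a
Lur'e--Postnikov operator. The generator of that operator is estimated using
two commutator decompositions and a noncommutative completion of squares.
Three further lemmas of commutator identities connect the estimate with the
matrix inequality. The same method was later used for non-quadratic
perturbations in \cite{PET} and for guaranteed cost control in \cite{XPD}. It
also yields an abstract operator criterion \cite[Theorem 1]{JPU}, which is
neither used nor reproved here.

We start instead from the fact that the perturbed system is itself linear, so
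that only the eigenvalues of its drift matrix matter. An eigenvalue $s_0$ in
the closed right half plane would give a unit vector $w$ for which
$w^\dagger G(s_0)w$ is real and at least $\gamma/2$, where $G$ is the nominal
transfer function. The Popov inequality and the maximum principle rule this
out. This step replaces the positive real lemma and all of the operator
estimates. Beyond elementary matrix and complex analysis, everything used is
derived below from the definition of the model.

The ingredients are classical; what we add is their use to remove the
machinery from this theorem. The relation between a Hurwitz drift matrix and
mean square stability, in a time-integrated sense, appears in
\cite[Lemma 6.2]{JNP}, where it leads to a small gain result. The moment
equations are well known; e.g., see \cite{MWP,BZ}. The Popov criterion is a
standard test for constant parameter uncertainty in classical systems
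\cite{HB,SB}. One could quote it to locate the eigenvalues, but its usual
proofs would bring back the positive real lemma or require a homotopy from
the nominal system, as in \cite{MR}. The device used here, testing a
positivity condition at a hypothetical unstable pole, is familiar from linear
passivity theory; e.g., see the proof for linear systems in \cite{SON}, and
see \cite{GLO} on positive realness and static feedback in a sector.

Section \ref{sec:systems} describes the quantum systems and records a product
rule for their generator. Section \ref{sec:quad_pert} introduces the
perturbations. Section \ref{sec:linear} computes the second moments and then
states and proves the Popov criterion. Section \ref{sec:example} revisits the
optical parametric amplifier of \cite{JPU}, and Section
\ref{sec:conclusions} concludes the paper.

\section{Quantum Systems} \label{sec:systems}
We use the model of \cite{JPU}. An open quantum system driven by a vacuum
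field is specified by a scattering matrix $S$, a coupling operator $L$ and a
Hamiltonian $H$; e.g., see \cite{JG}. The Hamiltonian is the sum $H=H_1+H_2$
of a known nominal part and a perturbation. The generator, which does not
involve $S$, is
\begin{align}
\mathcal{G}(X)&=-i[X,H]+\mathcal{L}(X),\label{generator}\\
\mathcal{L}(X)&=\tfrac12L^*[X,L]+\tfrac12[L^*,X]L.\nonumber
\end{align}
Here $[X,Y]=XY-YX$, and $^*$ is the adjoint of an operator or the conjugate
of a number. For vectors and matrices, $^\#$ applies $^*$ to each entry and
$^\dagger$ is $^\#$ followed by transposition. Commutators and generators act
on vectors entry by entry, and $\|\cdot\|$ is the Euclidean norm or the
matrix norm which it induces.

Let $X(t)$ be the Heisenberg evolution of $X$ and let $\langle\cdot\rangle$
be quantum expectation. Then
\begin{equation}
\label{evolution}
\frac{d}{dt}\langle X(t)\rangle=\langle\mathcal{G}(X)(t)\rangle.
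\end{equation}
As in \cite{JPU}, this equation is part of the model for operators $X$ which
are quadratic in the annihilation and creation operators, and commutators are
evaluated by means of the canonical commutation relations. We apply it only
to states with finite second moments.

The following product rule is the standard formula for the dissipation
function of a Lindblad generator \cite{LIN}.

\begin{lemma}
\label{Lprod}
The generator (\ref{generator}) satisfies
$\mathcal{G}(X^*)=\mathcal{G}(X)^*$ and
\begin{equation}
\label{product}
\mathcal{G}(XY)=\mathcal{G}(X)Y+X\mathcal{G}(Y)+[L^*,X][Y,L].
\end{equation}
\end{lemma}

\noindent{\em Proof:}
The first identity follows by taking adjoints in (\ref{generator}). For the
second, every commutator obeys the Leibniz rule $[XY,Z]=[X,Z]Y+X[Y,Z]$. Thus
the Hamiltonian contributes no extra term, while
\begin{align*}
&\mathcal{L}(XY)-\mathcal{L}(X)Y-X\mathcal{L}(Y)\\
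&=\tfrac12(L^*X-XL^*)[Y,L]+\tfrac12[L^*,X](YL-LY)\\
&=[L^*,X][Y,L].
\end{align*}
\hfill $\Box$

\section{Quadratic Perturbation Hamiltonians}
\label{sec:quad_pert}
Let $a$ be a vector of $n$ annihilation operators, and put
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
The sizes of $J$ and $\Sigma$ are determined by the context. Since
$x^\#=\Sigma x$, the canonical commutation relations have the two equivalent
forms
\begin{equation}
\label{CCR}
[x_j,x_k^*]=J_{jk},\qquad [x_j,x_k]=(J\Sigma)_{jk}.
\end{equation}
A complex matrix $T$ is called \emph{doubled-up} if $\Sigma T^\#\Sigma=T$,
that is, if
\[
T=\begin{bmatrix}T_1&T_2\\T_2^\#&T_1^\#\end{bmatrix}.
\]
This property is preserved by sums, products and $^\dagger$.

Fix $\gamma>0$ and a doubled-up matrix $E\in\mathbb{C}^{2m\times2n}$. Let
$\mathcal{D}$ be the compact set of doubled-up Hermitian matrices
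$\Delta\in\mathbb{C}^{2m\times2m}$ with
\begin{equation}
\label{Delta_bound}
0\le\Delta\le\frac4\gamma I.
\end{equation}
The admissible perturbation Hamiltonians form the set
\begin{equation}
\label{W}
\mathcal{W}=\left\{H_2=\tfrac12x^\dagger E^\dagger\Delta Ex:
\ \Delta\in\mathcal{D}\right\},
\end{equation}
which is called $\mathcal{W}_2$ in \cite{JPU}.

We need the sector bound of \cite{JPU} only for vectors of complex numbers.
Diagonalizing $\Delta$ in (\ref{Delta_bound}) shows that
$\Delta\ge\frac\gamma4\Delta^2$. Hence, if $z\in\mathbb{C}^{2m}$ and
$w=\frac12\Delta z$, then $w^\dagger z$ is real and
\begin{equation}
\label{sector}
w^\dagger z=\frac12z^\dagger\Delta z\ge\frac\gamma8z^\dagger\Delta^2z
=\frac\gamma2\|w\|^2.
\end{equation}

\section{The Linear Case}
\label{sec:linear}
The nominal system is linear. That is,
\begin{equation}
\label{nominal}
H_1=\tfrac12x^\dagger Mx,\qquad
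\begin{bmatrix}L\\L^*\end{bmatrix}=Nx
=\begin{bmatrix}\tilde N\\\hat N\end{bmatrix}x,
\end{equation}
where $M\in\mathbb{C}^{2n\times2n}$ is Hermitian and doubled-up, and
$N\in\mathbb{C}^{2\times2n}$ is doubled-up with rows $\tilde N$ and $\hat N$.
The nominal and perturbed drift matrices are
\begin{align}
A&=-iJM-\tfrac12JN^\dagger JN,\label{A}\\
F&=A-iJE^\dagger\Delta E.\label{F}
\end{align}

\begin{definition}[See Definition 1 of \cite{JPU}.]
\label{D1}
The uncertain system is \emph{robustly mean square stable} if each
$H_2\in\mathcal{W}$ admits constants $c_1>0$, $c_2>0$ and $c_3\ge0$ such
that, in every initial state,
\begin{equation}
\label{ms}
\langle x(t)^\dagger x(t)\rangle\le
c_1e^{-c_2t}\langle x^\dagger x\rangle+c_3\quad\forall t\ge0.
\end{equation}
\end{definition}

There is nothing to prove when $\langle x^\dagger x\rangle=\infty$, so we
take this quantity to be finite. Define the matrix of second moments by
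\[
Q_{jk}(t)=\langle x_j(t)x_k(t)^*\rangle.
\]
It is positive semidefinite, because
$u^\dagger Qu=\langle(u^\dagger x)(u^\dagger x)^*\rangle$ for
$u\in\mathbb{C}^{2n}$. Also $\tr Q(t)=\langle x(t)^\dagger x(t)\rangle$,
because taking adjoints permutes the entries of $x$. We include a derivation
of the well known equation for $Q$.

\begin{lemma}
\label{Lmom}
Let $H_1$ and $L$ be as in (\ref{nominal}), let $H_2\in\mathcal{W}$
correspond to $\Delta\in\mathcal{D}$, and put $b=J\tilde N^\dagger$. Then
\begin{equation}
\label{moments}
\dot Q=FQ+QF^\dagger+bb^\dagger.
\end{equation}
\end{lemma}

\noindent{\em Proof:}
We have $H=\frac12x^\dagger Rx$, where $R=M+E^\dagger\Delta E$ is Hermitian
and doubled-up, so that $\Sigma R^T\Sigma=R$. By the Leibniz rule and
(\ref{CCR}),
\[
[x,H]=\tfrac12JRx+\tfrac12J\Sigma R^Tx^\#=JRx.
\]
Taking adjoints in (\ref{nominal}) gives $L^*=x^\dagger\tilde N^\dagger$ and
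$L=x^\dagger\hat N^\dagger$. Hence $[x,L^*]=b$, $[x,L]=J\hat N^\dagger$, and
\[
\mathcal{L}(x)=\tfrac12J(\hat N^\dagger\hat N-\tilde N^\dagger\tilde N)x
=-\tfrac12JN^\dagger JNx.
\]
Thus $\mathcal{G}(x)=Fx$. Since $[L^*,x_j]=-b_j$ and $[x_k^*,L]=-b_k^*$,
Lemma \ref{Lprod} gives
\[
\mathcal{G}(x_jx_k^*)=(Fx)_jx_k^*+x_j(Fx)_k^*+b_jb_k^*.
\]
Now apply (\ref{evolution}). \hfill $\Box$

The stability conditions of \cite{JPU} are the following.
\begin{enumerate}[(i)]
\item
Every eigenvalue of the matrix $A$ in (\ref{A}) has negative real part; that
is, $A$ is Hurwitz.
\item
For some $\theta\ge0$, the transfer function
\begin{equation}
\label{Gs}
G(s)=-2iE(sI-A)^{-1}JE^\dagger
\end{equation}
obeys the Popov inequality
\begin{equation}
\label{popov}
\gamma I-(1+\theta i\omega)G(i\omega)
-(1-\theta i\omega)G(i\omega)^\dagger>0
\end{equation}
at every $\omega\in[-\infty,\infty]$, the values at $\pm\infty$ being limits.
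\end{enumerate}

\begin{theorem}[See Theorem 2 of \cite{JPU}.]
\label{T1}
Let $(S,L,H)$ be an open quantum system with $H=H_1+H_2$, where $H_1$ and $L$
are as in (\ref{nominal}) and $H_2$ belongs to the set $\mathcal{W}$ in
(\ref{W}). If conditions (i) and (ii) hold, then the system is robustly mean
square stable. Moreover, the same constants $c_1,c_2,c_3$ can be used for all
$H_2\in\mathcal{W}$.
\end{theorem}

\noindent{\em Proof of Theorem \ref{T1}.}
Fix $\Delta\in\mathcal{D}$. We first show that $F$ is Hurwitz. Suppose that
$Fv=s_0v$ with $v\ne0$ and $\re s_0\ge0$. Put $z=Ev$ and $w=\frac12\Delta z$.
By (\ref{F}),
\[
(s_0I-A)v=-2iJE^\dagger w.
\]
The matrix $s_0I-A$ is invertible by (i), so $w\ne0$ and $z=G(s_0)w$. Scale
$v$ so that $\|w\|=1$, and consider the scalar function
\[
f(s)=(1+\theta s)\,w^\dagger G(s)w.
\]
Since $w^\dagger z$ is real and satisfies (\ref{sector}),
\begin{equation}
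\label{large}
\re f(s_0)=(1+\theta\re s_0)\,w^\dagger z\ge\frac\gamma2.
\end{equation}
On the other hand, $A$ is Hurwitz and $G$ is strictly proper. Hence the
rational function $f$ has no pole in $\{\re s\ge0\}\cup\{\infty\}$, which is
a closed disc on the Riemann sphere. Multiplying (\ref{popov}) by $w^\dagger$
on the left and $w$ on the right gives $\re f<\gamma/2$ on the boundary of
this disc. By the maximum principle for the harmonic function $\re f$, the
same inequality holds throughout the disc. This contradicts (\ref{large}).

Thus $F$ is Hurwitz, and there are $K,\alpha>0$ such that
\begin{equation}
\label{decay}
\|e^{Ft}\|\le Ke^{-\alpha t}\quad\forall t\ge0.
\end{equation}
The solution of (\ref{moments}) is
\[
Q(t)=e^{Ft}Q(0)e^{F^\dagger t}
+\int_0^te^{F\tau}bb^\dagger e^{F^\dagger\tau}d\tau.
\]
Taking traces and using $Q(0)\ge0$, we obtain
\[
\langle x(t)^\dagger x(t)\rangle\le
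K^2e^{-2\alpha t}\langle x^\dagger x\rangle+\frac{K^2\|b\|^2}{2\alpha}.
\]
This is (\ref{ms}), and robust mean square stability is proved.

For the last assertion, let $\Delta$ range over the compact set
$\mathcal{D}$. The eigenvalues of all the resulting matrices $F$ form a
compact subset of the open left half plane. They therefore lie strictly
inside one rectangular contour $\Gamma$ contained in $\{\re s\le-\alpha\}$,
for some $\alpha>0$. The resolvent in Cauchy's formula
\[
e^{Ft}=\frac1{2\pi i}\oint_\Gamma e^{st}(sI-F)^{-1}ds
\]
is continuous, and hence bounded, on $\Gamma\times\mathcal{D}$. So
(\ref{decay}) holds with $K$ and $\alpha$ independent of $\Delta$.
\hfill $\Box$

\begin{observation}
\label{O1}
Suppose that $m=1$ and that the off-diagonal blocks $M_2$, $N_2$ and $E_2$
vanish. Put
\[
A_1=-iM_1-\tfrac12N_1^\dagger N_1,\quad
G_1(s)=iE_1(sI-A_1)^{-1}E_1^\dagger.
\]
Then $A=\mathrm{diag}(A_1,A_1^\#)$. Since
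$G_1(s^*)^*=-iE_1^\#(sI-A_1^\#)^{-1}E_1^T$, equation (\ref{Gs}) becomes
\begin{equation}
\label{Gdiag}
G(s)=-2\begin{bmatrix}G_1(s)&0\\0&G_1(s^*)^*\end{bmatrix}.
\end{equation}
The second diagonal entry in (\ref{popov}) at $\omega$ is then equal to the
first at $-\omega$. Hence (\ref{popov}) holds at all frequencies if and only
if
\begin{equation}
\label{scalar}
\frac\gamma4+\re G_1(i\omega)-\theta\omega\im G_1(i\omega)>0
\end{equation}
for all $\omega\in[-\infty,\infty]$. Observation 1 in the arXiv version of
\cite{JPU} has the opposite sign in the second entry of (\ref{Gdiag}), and so
confines the Popov plot between two lines. That test remains sufficient, but
only the line corresponding to (\ref{scalar}) is needed.
\end{observation}

\section{Illustrative Example}
\label{sec:example}
The optical parametric amplifier studied in \cite{JPU} has $S=I$,
$L=\sqrt\kappa\,a$ with $\kappa>0$, and $H=\frac i2((a^*)^2-a^2)$. The
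decomposition used there is
\[
M=-I,\quad E=I,\quad
\Delta=\begin{bmatrix}1&i\\-i&1\end{bmatrix},\quad\gamma=2.
\]
Write $k=\kappa/2$. Observation \ref{O1} applies with $A_1=i-k$, so (i)
holds, and $G_1(s)=i/(s-i+k)$. The left side of (\ref{scalar}) equals
\[
\frac{(\omega-\theta k)^2+k^2(1-\theta^2)-1}
{2\left(k^2+(\omega-1)^2\right)}.
\]
Thus the Popov inequality holds exactly when $\kappa^2(1-\theta^2)>4$. This
covers the values $\kappa=2.1$, $\theta=0.2$ which were checked graphically
in \cite{JPU}. With $\theta=0$, Theorem \ref{T1} gives robust mean square
stability for every $\kappa>2$.

Lemma \ref{Lmom} shows that this threshold is exact. For the above $\Delta$,
\[
F=\begin{bmatrix}-k&1\\1&-k\end{bmatrix},\qquad
b=\begin{bmatrix}\sqrt\kappa\\0\end{bmatrix}.
\]
With $u=[1~~1]^T$, the non-negative quantity $q=u^\dagger Qu$ satisfies
$\dot q=(2-\kappa)q+\kappa$. If $\kappa\le2$, then
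$2\tr Q(t)\ge q(t)\ge\kappa t$, and (\ref{ms}) fails.

\section{Conclusions}
\label{sec:conclusions}
We have given a direct proof of the Popov stability condition of \cite{JPU}
for linear quantum systems with constant, sector bounded, quadratic
Hamiltonian perturbations. The quantum structure enters only through the
equation for the second moments, and the Popov inequality enters only through
the maximum principle for one scalar function. The argument depends on the
perturbed system being linear, so it does not replace the Lyapunov method for
the non-quadratic perturbations of \cite{PET}.

\end{document}
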